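# On the Error Floor of Gradient Descent with Variable Step Sizes in Low-precision Number Formats

Claude

*Autonomous unpublished manuscript*

## Abstract

In a low-precision number format every weight update is perturbed, and gradient descent stalls at an error floor. Cacciola et al. (2023) bound this floor for a constant step size and then optimize the constant. We ask how far the floor can be lowered when the step sizes may vary freely. For convex losses with a Hölder continuous gradient we determine the answer, up to logarithmic factors, in every fixed dimension $d\ge2$. For a smooth loss and $t$-bit weights, a constant step size yields $t$ correct bits of the loss and the best step-size rule yields $3t/2$. No choice of step sizes guarantees more, although the format contains points with $2t$ correct bits. If the dimension is unrestricted, the answer lies between $1.056\,t$ and $4t/3$.

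## 1 Introduction

Storing weights with few bits saves memory, but it limits the accuracy that training can reach. Cacciola et al. (2023) study this limit for normalized gradient descent with a gradient error of size $R$ and a weight-update error of size $S$. Suppose that the loss is quasi-convex, that it exceeds its minimum by at most $L\,\mathrm{dist}^p$, and that $c$ bounds the distance to a minimizer. With the best constant step size, their bound on the loss error has order
$$L\Gamma^p,\qquad \Gamma=cR+\sqrt{cS}.$$
A point within $S$ of a minimizer has error at most $LS^p$. The square root in $\Gamma$ therefore costs half of the available bits.

The step size need not be constant, so it is natural to ask whether varying it recovers the lost bits. We show that for convex losses whose gradient is Hölder continuous of order $p-1$, the lowest floor that any step-size rule can guarantee in a fixed dimension is
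$$LS^{p-1}\,\Gamma$$
up to logarithmic factors. Thus $\Gamma^{p-1}$ can be replaced by $S^{p-1}$, and one factor $\Gamma$ must stay. The table shows the case $p=2$, $R=0$, $S=2^{-t}c$, with powers of $t$ omitted.

| Setting | Loss error divided by $Lc^2$ |
|---|---|
| Best constant step size | $2^{-t}$ |
| Best rule, unrestricted dimension | between $2^{-4t/3}$ and $2^{-1.056t}$ |
| Best rule, any fixed dimension $d\ge2$ | $2^{-3t/2}$ |
| Rounded minimizer | $2^{-2t}$ |

Section 2 reviews earlier work and Section 3 fixes the model. The theorems are stated in Section 4. Section 5 works out an example with a constant step size, and Section 6 concludes. Proofs are in the Supplementary Materials.

## 2 Related works

Subgradient methods with bounded deterministic errors were analyzed by Nedić and Bertsekas (2010) for convex losses and by Hu et al. (2015) for quasi-convex losses. Cacciola et al. (2023), whose error model we use, include the error in the weight update. They observe that a smaller step size can then worsen the bound. Zamirai et al. (2020) prove a floor for nearest rounding with a fixed learning rate of at most $1/L$, and Xia et al. (2022) study stagnation under several rounding modes. Wang and Mahoney (2026) design learning-rate schedules for stochastic rounding, where the errors are unbiased.

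Long steps have mostly been studied as a way to gain speed. The silver schedule of Altschuler and Parrilo (2023) accelerates gradient descent in exact arithmetic, and its rate is optimal among predetermined schedules (Ye and Liu, 2026; Jeong and Hong, 2026). Where numerical error is considered, the usual question is whether the speed survives it. Examples are the stable orderings of Chebyshev steps (Lebedev and Finogenov, 1971; Agarwal et al., 2021) and the study of relative gradient errors by Vernimmen and Glineur (2025). We are not aware of earlier work that determines the error floor over all step-size rules.

Several ideas in our proofs have precedents. Alternating a long step with a return to the bottom of a valley goes back to the ravine method of Gelfand and Tsetlin (1961). Davis et al. (2024) analyze such a scheme locally, in exact arithmetic and under a fourth-order growth condition. Our lower bounds exploit the drift of oscillating iterates toward flatter regions, described by Arora et al. (2022). Logarithmic potentials are a standard tool for step sizes on quadratics; see Altschuler and Parrilo (2024).

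## 3 Preliminaries

### 3.1 Loss functions

**Definition 3.1.** Let $1<p\le2$ and $L>0$. The class $\mathcal F_d(p,L)$ consists of the differentiable convex functions $f:\mathbb R^d\to\mathbb R$ that have a minimizer $w^*$ and satisfy
$$\|\nabla f(w)-\nabla f(w')\|\le L\|w-w'\|^{p-1}\qquad\text{for all }w,w'.$$

We write $f^*=f(w^*)$ and $u(w)=\nabla f(w)/\|\nabla f(w)\|$. Every function in this class satisfies the Hölder condition of order $p$ assumed by Cacciola et al. (2023).

### 3.2 Errors and step-size rules

Let $0\le R<1$ and $0<S\le c$. Starting from $\|w_0-w^*\|\le c$, the iteration is
$$w_{k+1}=w_k-\eta_k\hat g_k+s_k,\qquad \hat g_k=u(w_k)+r_k,\qquad \|r_k\|\le R,\quad\|s_k\|\le S. \tag{1}$$
It stops if it reaches a minimizer. The errors are otherwise arbitrary, and $s_k$ may depend on $\eta_k$.

A *step-size rule* chooses $\eta_k\ge0$. It may use the problem parameters and the iterates, loss values, gradients and directions $\hat g_i$ up to time $k$. Its own computations are taken to be exact.

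**Definition 3.2.** The optimal error floor is
$$\mathcal E_d=\inf_{\text{rules}}\ \sup_{f\in\mathcal F_d(p,L),\ w_0,\ \text{errors}}\ \inf_{k\ge0}\,\big(f(w_k)-f^*\big).$$

Throughout, $\Gamma=cR+\sqrt{cS}$.

## 4 Main results

### 4.1 Fixed dimension

The lower bound holds even for step sizes chosen with full knowledge of the loss.

**Theorem 4.1.** *Let $d\ge2$. There are $f\in\mathcal F_d(p,L)$ and $w_0$ such that, for every sequence of nonnegative step sizes, some admissible errors give*
$$f(w_k)-f^*\ge10^{-4}\,LS^{p-1}\Gamma\qquad\text{for all }k.$$
*The error $r_k$ depends only on $w_k$, and $s_k$ depends only on $w_k$ and $\eta_k$.*

The proof is in Section 7.1.

**Theorem 4.2.** *Fix $d$ and let $A=15\cdot40^d$. Suppose that $c/S$ is large enough in terms of $d$ and that $R\le\ln^{-A}(c/S)$. There is a step-size rule such that, for every $f\in\mathcal F_d(p,L)$, every admissible $w_0$ and all admissible errors,*
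$$\min_{k\le(c/\Gamma)^2}f(w_k)-f^*\le LS^{p-1}\Gamma\,\ln^{A}(c/S).$$
*The rule uses only $d,c,R,S$, the iterates and the directions $\hat g_k$.*

The proof is in Section 7.2. The rule needs no loss values or gradient norms, and it does not need to know $L$ or $p$.

**Corollary 4.2.1.** *For fixed $d\ge2$ and $R\le\sqrt{S/c}$,*
$$\mathcal E_d=Lc^p\,(S/c)^{\,p-1/2+o(1)}\qquad\text{as }S/c\to0.$$

The corresponding exponent for a constant step size is $p/2$; see Section 5.

**Remark.** The exponent has a simple informal explanation. Rounding keeps the iterate about $S$ away from the bottom of a valley, so the gradient across the valley is about $LS^{p-1}$. If the loss error is $\Delta$, the normalized gradient leans along the valley by $\tau\approx\Delta/(cLS^{p-1})$. A step of length $\eta$ gains $\tau\eta$, but the walls can be shaped so that the way back loses $\eta^2/c$. The best net gain is about $\tau^2c$, and it must exceed $S$. This gives $\Delta\approx LS^{p-1}\sqrt{cS}$. The main work in Theorem 4.2 is to return to the valley in few steps, since each step can lose another $S$.

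**Remark.** Regularity of the gradient is needed for any improvement. The proof of Theorem 4.1 also covers $p=1$, where it gives a 1-Lipschitz convex function $f$ with $f^*=0$ and $f(w_k)\ge10^{-4}\Gamma$. For every $q>0$, the function $Lf^q$ is quasi-convex and satisfies the Hölder condition of order $q$. Subgradients of $f$ are quasi-subgradients of $Lf^q$. So on the full class of Cacciola et al. (2023), no rule improves the order of their bound.

### 4.2 Large dimension

In this subsection $p=2$ and $R=0$. The symbol $C$ denotes an absolute constant, and $c/S$ is assumed to exceed an absolute constant. The next theorem shows that Theorem 4.2 cannot hold uniformly in $d$.

**Theorem 4.3.** *Let $n$ be an integer with $1\le n\le d-2$ and $n^3\le c/(S\ln(c/S))$. Then the statement of Theorem 4.1 holds with the bound*
$$f(w_k)-f^*\ge \frac{LS}{C}\sqrt{\frac{n\,cS}{\ln(c/S)}}.$$

The proof is in Section 7.3. Variable step sizes nevertheless lower the floor by a power of $S/c$ in all dimensions at once.

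**Theorem 4.4.** *Let $\rho=\log_2(1+\sqrt2)$. There is a periodic sequence $(h_k)$, independent of $d$ and $f$, such that the step sizes $\eta_k=h_k\|\nabla f(w_k)\|$ guarantee*
$$\inf_k f(w_k)-f^*\le C\,Lc^2\,(S/c)^{4\rho/(3\rho+1)}.$$

The proof is in Section 7.4. Taking the largest admissible $n$ in Theorem 4.3 gives the following.

**Corollary 4.4.1.**
$$\frac{(S/c)^{4/3}}{C\ln^{2/3}(c/S)}\le\sup_d\frac{\mathcal E_d}{Lc^2}\le C\,(S/c)^{1.056}.$$

## 5 An example with a constant step size

This example shows that smoothness alone, without a variable step size, does not lower the floor. Let $c=L=1$, $R=0$, and
$$\psi_\mu(x,y)=\tfrac1{10}\Big[\tfrac1p|x|^p+\mu\big(\sqrt{1+y^2}-1\big)\Big],\qquad0\le\mu\le1. \tag{2}$$
This function is in $\mathcal F_2(p,1)$, and it is at least $\mu/400$ when $y\ge1/4$.

If the constant step size $\eta$ is below $S$, the errors can cancel every step. Otherwise put $b=\min\{\eta,1\}/2$ and $\mu=b^{p-1}S/\eta$. At the points $(b,\frac12)$ and $(b-\eta,\frac12)$, the normalized gradient is within $S/\eta$ of $(1,0)$ and $(-1,0)$ respectively. Errors of norm at most $S$ therefore make the iterates alternate between these two points.

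If $\eta\ge\sqrt S$ then $b^p\ge S^{p/2}/4$, and if $\eta<\sqrt S$ then $\mu\ge S^{p/2}/2$. In both cases the loss stays above $S^{p/2}/800$.

## 6 Conclusion

Variable step sizes recover part of the accuracy lost in the weight update. In every fixed dimension $d\ge2$ they raise the exponent of the error floor from $p/2$ to exactly $p-\frac12$.

The logarithmic factor in Theorem 4.2 is very large, so the theorem identifies an exponent and does not supply a practical method. The dimension-free exponent for smooth losses is only located between $1.056$ and $4/3$. Our lower bounds also use worst-case errors, and a rule tailored to round-to-nearest arithmetic might do better.

---

# Supplementary Materials

## 7 Proofs

By rescaling we take $c=1$, so that $\Gamma=R+\sqrt S$. We also take $L=1$, except in Section 7.4. When $r_k=0$, a step of (1) has the form $w-h\nabla f(w)+s$ with $h\ge0$. Multiplying $f$ by a positive constant does not change (1).

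### 7.1 Proof of Theorem 4.1

For $0<\tau\le1/8$, put $\mu=\tau S^{p-1}/2$ and define
$$\phi(x,y)=\tfrac1p\Big[|x|^p+(x-8\tau y)_+^p+(-x-8\tau y)_+^p\Big]+\mu\big(\sqrt{1+y^2}-1\big),$$
$$U(x,y)=\max\big\{y,\ (1-16\tau^2)y+\tau|x|\big\}.$$
The function $\phi$ is convex and has minimum $0$ at the origin. The gradients of its four terms have Hölder constants at most $2,2,2$ and $1$, so $\phi\in\mathcal F_2(p,7)$. The function $U$ is nondecreasing in $|x|$ and has slope at least $1/2$ in $y$. For $p=1$, read $t_+^0$ below as the indicator of $t>0$; this selects a subgradient.

**Lemma 7.1.** *Suppose that $|x|\ge S/2$ and $U(x,y)\ge1/2$. Then $\phi(x,y)\ge\mu/40$. Moreover, for every $h\ge0$ the point $(x',y')=(x,y)-h\nabla\phi(x,y)$ satisfies*
$$U(x',y')\ge U(x,y)-\min\{h\mu,\ 32\tau^2U(x,y)\}.$$

*Proof.* Either $y\ge1/4$, and then $\phi\ge\mu(\sqrt{17}/4-1)\ge\mu/40$, or $\tau|x|\ge1/4$, and then $\phi\ge1$.

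For the second claim, assume by symmetry that $x>0$. Put $a=x^{p-1}$ and $b=(x-8\tau y)_+^{p-1}$. Then
$$a\le\phi_x\le a+b,\qquad\phi_y\le\mu-8\tau b,\qquad\mu\le\tau a.$$
Write $\delta=h\phi_x$, so that $x'=x-\delta$.

Suppose first that $x\ge16\tau y$. Then $U(x,y)$ equals its second term, and $b\ge a/2$. Hence $\phi_y+2\tau\phi_x\le3\tau a-6\tau b\le0$, which gives $y'\ge y+2\tau\delta$. Since $|x'|\ge x-\delta$, the second term of $U$ does not decrease.

Suppose now that $x<16\tau y$. Then $U(x,y)=y$ and $y'\ge y-h\mu\ge y-\tau\delta$. The first term of $U$ gives $U(x',y')\ge y-h\mu$. The second gives
$$U(x',y')\ge(1-16\tau^2)(y-\tau\delta)+\tau(\delta-16\tau y)\ge(1-32\tau^2)y.\qquad\square$$

*Proof of Theorem 4.1.* It suffices to treat $d=2$, since further coordinates can be left unused. We give two instances, both starting at $(S/2,1/2)$. In both, the error $s_k$ moves the first coordinate by $S/2$ away from zero, so $|x|\ge S/2$ at every iterate.

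First let $f=\phi/10$ with $\tau=\sqrt S/8$, and let $r_k=0$. Let $s_k$ also add $S/2$ to the second coordinate. If $U\ge1/2$, Lemma 7.1 shows that the exact step leaves $U\ge1/2-S/4$. The error then adds at least $S/4$. So $U\ge1/2$ at all times, and $f(w_k)\ge S^{p-1}\sqrt S/6400$.

Next let $f=\psi_\mu$ from (2), with $\mu=RS^{p-1}/2$. The second coordinate of $u(w_k)$ has absolute value at most $\mu/|x|^{p-1}\le R$, so $r_k$ can cancel it. Then $y=1/2$ at all times, and $f(w_k)\ge S^{p-1}R/800$.

The larger of the two bounds is at least $S^{p-1}\Gamma/7200$. $\square$

### 7.2 Proof of Theorem 4.2

Set
$$Q_0=\lceil\ln^2(1/S)\rceil,\qquad Q_j=Q_{j-1}^{40},\qquad P=Q_d,\qquad\Delta=P^7S^{p-1}\Gamma.$$
By the hypotheses, $Q_0$ is as large as we wish in terms of $d$. They also give $P^7\le\ln^A(1/S)$ and $\Gamma\le P^{-4}$. In particular, $1/2\le\|\hat g_k\|\le2$.

Call an iterate *regular* if $\|w_k-w^*\|\le3$ and $f(w_k)-f^*>\Delta$. Convexity and Definition 3.1 give
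$$S^2\le\|\nabla f(w_k)\|\le3$$
at every regular iterate. We follow the run only until its first irregular iterate. The *length* of a sequence of steps means the sum of their step sizes.

Call $w_k$ a *descent from $x$ at scale $\ell$* if $\langle\hat g_k,x-w_k\rangle>2\ell$. If in addition $\|x-w_k\|\le P^2\ell$, then $R\le P^{-4}$ gives
$$\langle u(w_k),x-w_k\rangle\ge\ell. \tag{3}$$
This distance condition holds whenever $\ell\ge PS$ and $w_k$ is reached from $x$ in at most $P$ steps of length at most $P\ell$. That is the case for every descent below.

#### 7.2.1 Three lemmas

The first lemma says that the iterates cannot travel far without a descent. The second says that repeated descents must travel far.

**Lemma 7.2.** *Let $\ell\ge PS$, and consider at most $P$ consecutive steps starting at $x$. Suppose that $\langle\hat g_k,z-w_k\rangle\le2\ell$ for each of these steps. Put $W=\sum_k\eta_k(\eta_k+\ell)$. Then every iterate reached is within $\|x-z\|+3\ell+3\sqrt W$ of $z$.*

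*Proof.* Let $D$ be the largest of these distances, including $\|x-z\|$. Expanding (1) gives
$$\|w_{k+1}-z\|^2\le\|w_k-z\|^2+4\ell\eta_k+2SD+8\eta_k^2+2S^2.$$
Summing, we get $D^2\le\|x-z\|^2+8W+2\ell D+2\ell^2$. Thus $(D-\ell)^2\le\|x-z\|^2+8W+3\ell^2$. $\square$

**Lemma 7.3.** *Let $y_0,\dots,y_m$ be regular iterates forming a set of diameter $D$. If $\langle u(y_i),y_{i-1}-y_i\rangle\ge\ell\ge S$ for $1\le i\le m$, then $m\le Q_0D/\ell$.*

*Proof.* Assume $m\ge1$, so that $\ell\le D\le6$. Put $\delta_i=f(y_i)-f(y_m)$. By convexity,
$$\delta_{i-1}-\delta_i\ge\ell\|\nabla f(y_i)\|\ge(\ell/D)\,\delta_i.$$
Also $\delta_0\le18$ and $\delta_{m-1}\ge S^3$. Hence $(1+\ell/D)^{m-1}\le18/S^3$, and
$$m\le1+2(D/\ell)\ln(18/S^3)\le Q_0D/\ell.\qquad\square$$

The third lemma is the classical center-of-gravity method, applied to directions. It uses the theorem of Grünbaum (1960): a closed halfspace containing the centroid of a convex body contains at least a fraction $1/e$ of its volume.

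**Lemma 7.4.** *Let $V\subseteq\mathbb R^d$ be a nonzero subspace and let $Q\ge Q_0$. Suppose that each proposed unit vector $v\in V$ is answered by a vector $g$ with $\|g\|\le2$ and $\langle g,v\rangle\le-Q^{-8}$. One can make at most $Q$ adaptive proposals whose answers $g_i$ satisfy*
$$\min_i\,\langle g_i,v\rangle\le-Q^{-9}\|v\|\qquad\text{for all }v\in V. \tag{4}$$

*Proof.* Identify $V$ isometrically with $\mathbb R^j$. Put $\theta=Q^{-8}$ and $\epsilon=\theta/(16\sqrt j)$. Treat in turn each of the $2j$ boxes $B=\{v\in[-1,1]^j:\pm v_l\ge1/2\}$.

Let $B'$ be the set of $v\in B$ with $\langle g_i,v\rangle\ge-\theta/2$ for all answers so far. While $\operatorname{vol}B'\ge\epsilon^j\operatorname{vol}B$, propose the normalized centroid of $B'$. The centroid has norm at least $1/2$, so its inner product with the answer is at most $-\theta/2$. The volume of $B'$ is therefore multiplied by at most $1-1/e$. The total number of proposals is $O(j^2\ln(jQ))$, which is at most $Q$.

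At the end, every $v\in B$ has $\langle g_i,v\rangle<-\theta/4$ for some $i$. Otherwise $B'$ would contain $v+\epsilon(B-v)$, whose volume is too large. The boxes cover the boundary of the cube, so $\min_i\langle g_i,v\rangle\le-\theta\|v\|_\infty/4$ on $V$. This implies (4). $\square$

#### 7.2.2 Returning to the valley

We define a routine $\mathrm{Search}(V,\ell)$ by recursion on $j=\dim V$, for scales $PS\le\ell\le1$. It starts at the current iterate, takes steps of (1), and returns EXIT, DESCENT or FLAT. For $j=0$ it returns EXIT at once. For $j\ge1$ put $Q=Q_{j-1}$.

The *stopping tests* below are checked at every iterate, outermost routine first. When a test fires, all routines running inside it are abandoned.

**Search$(V,\ell)$.** *Stopping tests:* return EXIT if $\operatorname{dist}(\hat g_k,V)\ge1/Q_j$, and return FLAT if an inner Search does.

1. Run Attempt$(V,\ell)$. If it succeeds, return DESCENT.
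2. While $\ell\ge2PS$: halve $\ell$, and repeat Attempt$(V,\ell)$ until one fails.
3. Return FLAT.

**Attempt$(V,\ell)$**, started at $x$. *Stopping test:* succeed if the current iterate is a descent from $x$ at scale $\ell$.

1. Make the proposals of Lemma 7.4, obtaining the answer to each proposal $v$ from Probe$(v)$.
2. When the proposals are exhausted, fail.

**Probe$(v)$.** *Stopping test:* if $\langle\hat g_k,v\rangle\le-Q^{-8}$, give $\hat g_k$ as the answer.

1. Call Search$(V\cap v^\perp,\ell)$.
2. If it returned EXIT, take one step of size $Q^6\ell$, called a *push*. In any case, go back to line 1.

**Lemma 7.5.** *A call of Search$(V,\ell)$, whether completed or cut off, takes at most $Q_j$ steps, of length at most $Q_j\ell$. If it starts at $x$ and returns at $w_k$, then:*

- *EXIT implies $\operatorname{dist}(\hat g_k,V)\ge1/Q_j$;*
- *DESCENT implies that $w_k$ is a descent from $x$ at scale $\ell$;*
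- *FLAT implies $\|\nabla f(w_k)\|\le P^2S^{p-1}$.*

*Proof.* We use induction on $j$. The case $j=0$ holds because $\|\hat g_k\|\ge1/2$. Let $j\ge1$. The claims about EXIT and DESCENT hold by construction.

*(a) The cost of one attempt.* Follow an attempt at scale $\ell$ until it ends or one of two events first occurs:

- some probe completes $Q^4$ pushes;
- some probe completes $Q^{10}$ consecutive inner calls that return DESCENT.

There are at most $Q$ probes. Up to that moment, the attempt has therefore made at most $Q^5$ pushes and $Q^{15}$ inner calls. By induction,
$$\#\text{steps}\le2Q^{16},\qquad\sum\eta_k\le2Q^{16}\ell,\qquad\sum\eta_k(\eta_k+\ell)\le4Q^{17}\ell^2. \tag{5}$$
No step was taken from a descent from the starting point, so Lemma 7.2 applies with $z$ equal to that point. The iterates form a set of diameter at most
$$6\ell+12Q^{17/2}\ell\le Q^9\ell/4. \tag{6}$$

We show that neither event can occur. By (3), (6) and Lemma 7.3, the second event would give $Q^{10}\le Q_0Q^9/4$, which is false.

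At a push in Probe$(v)$, the inner call has returned EXIT, so
$$Q^{-2}\le\operatorname{dist}(\hat g_k,V\cap v^\perp)^2=\operatorname{dist}(\hat g_k,V)^2+\langle\hat g_k,v\rangle^2.$$
The outer stopping tests have not fired, so $\operatorname{dist}(\hat g_k,V)<Q^{-40}$ and $\langle\hat g_k,v\rangle>-Q^{-8}$. Together these force $\langle\hat g_k,v\rangle\ge1/(2Q)$. Every other step of the probe has $\langle\hat g_k,v\rangle>-Q^{-8}$. After $Q^4$ pushes, the probe would have moved in the direction $-v$ by at least
$$\tfrac12Q^9\ell-2Q^8\ell-\ell,$$
where the last term covers the errors $s_k$. This contradicts (6). Hence (5) and (6) hold for the whole attempt.

*(b) A failure is followed by few successes.* Suppose that an attempt at scale $2\ell$ fails at $y_0$. Suppose also that the next $N=Q^{21}$ attempts, at scale $\ell$, all succeed, ending at $y_1,\dots,y_N$. By (5), these $N+1$ attempts take at most $Q^{38}$ steps, of length at most $Q^{38}\ell$.

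Let $z$ be an iterate of least loss in these attempts. At each of their iterates, convexity gives $\langle u(w_k),z-w_k\rangle\le0$. Therefore
$$\langle\hat g_k,z-w_k\rangle\le R\|z-w_k\|\le\ell. \tag{7}$$

Write $z-y_0=v+v'$ with $v\in V$ and $v'\perp V$. Every step direction was within $Q^{-40}$ of $V$, so $\|v'\|\le Q^{-2}\ell+Q^{38}S\le\ell$.

Apply (4) to $-v$. The failed attempt observed a direction $g_i$, at an iterate $x_i$, with $\langle g_i,v\rangle\ge Q^{-9}\|v\|$. On the other hand, (6) and (7) give
$$\langle g_i,v\rangle=\langle g_i,z-x_i\rangle+\langle g_i,x_i-y_0\rangle-\langle g_i,v'\rangle\le\ell+Q^9\ell+2\ell.$$
Hence $\|z-y_0\|\le2Q^{18}\ell$.

Now apply Lemma 7.2 to the $N$ successful attempts, with this $z$. Its hypothesis holds by (7), and $W\le4Q^{38}\ell^2$ by (5). So all the $y_i$ lie within $7Q^{19}\ell$ of $z$. By (3) and Lemma 7.3, $Q^{21}\le14Q_0Q^{19}$, which is false.

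Thus there are at most $Q^{21}$ attempts at each scale. There are at most $Q$ scales. By (5), the call takes at most $2Q^{38}\le Q_j$ steps, and their length is at most $Q_j$ times the initial scale.

*(c) The outcome FLAT.* If FLAT comes from an inner call, the claim holds by induction. Otherwise an attempt at a scale below $2PS$ has just failed at $w_k$.

Apply (4) to the projection of $\hat g_k$ on $V$. This gives a direction $g_i$, observed at an iterate $x_i$ of that attempt, with $\langle g_i,\hat g_k\rangle\le2/Q_j$. Hence
$$\langle u(x_i),u(w_k)\rangle\le2/Q_j+3R\le1/2.$$
The two gradients make an angle of at least $60^\circ$. Using (6),
$$\|\nabla f(w_k)\|\le2\|\nabla f(w_k)-\nabla f(x_i)\|\le2(Q^9PS)^{p-1}\le P^2S^{p-1}.\qquad\square$$

#### 7.2.3 The step-size rule

The rule works in rounds. Round $i$ starts at $a_i$, where $a_0=w_0$. It takes one step of size $\Gamma$ and then calls Search$(\mathbb R^d,3\Gamma)$, which returns at $a_{i+1}$. The scale is admissible because $\sqrt S\le\Gamma\le P^{-4}$.

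By Lemma 7.5, a round has at most $P+1$ steps, of length at most $(3P+1)\Gamma$. It follows that $\sum\|w_{k+1}-w_k\|\le7P\Gamma$ over a round. Put
$$\delta_i=f(a_i)-f^*,\qquad D_i=\|a_i-w^*\|,\qquad\pi_i=\delta_i/\|\nabla f(a_i)\|.$$

Consider the call that returns at $a_i$, for $i\ge1$. It cannot return EXIT, because $V=\mathbb R^d$.

If it returns DESCENT, then (3) gives $\langle u(a_i),a_{i-1}-a_i\rangle\ge\Gamma$, since the first step of the round moves by at most $2\Gamma$. Convexity then gives $\delta_i+\Gamma\|\nabla f(a_i)\|\le\delta_{i-1}$.

If it returns FLAT, convexity gives $\delta_i\le\delta_{i-1}+7P\Gamma\|\nabla f(a_i)\|$, and the gradient has norm at most $P^2S^{p-1}$.

Since $\delta_{i-1}>\Delta$, both cases yield
$$\delta_i\,(1+\Gamma/\pi_i)\le\delta_{i-1}+8P^3S^{p-1}\Gamma\le(1+8P^{-4})\,\delta_{i-1}. \tag{8}$$

Next, every step from a regular iterate satisfies
$$\|w_{k+1}-w^*\|^2\le\|w_k-w^*\|^2-2\eta_k\frac{f(w_k)-f^*}{\|\nabla f(w_k)\|}+6(R\eta_k+S)+\|w_{k+1}-w_k\|^2.$$
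Sum this over round $i$, keeping the negative term only for the first step. Since $R\le\Gamma$ and $S\le\Gamma^2$, we obtain
$$D_{i+1}^2\le D_i^2-2\Gamma\pi_i+P^3\Gamma^2. \tag{9}$$

For each completed round $i$, define
$$\Phi_i=D_{i+1}^2+4P^6\Gamma^2\ln(\delta_i/S^2).$$
Then $\Phi_i\ge D_{i+1}^2$, and $\Phi_0\le2$ because $\Gamma\le P^{-4}$. By (8) and (9),
$$\Phi_i-\Phi_{i-1}\le-2\Gamma\pi_i-4P^6\Gamma^2\ln(1+\Gamma/\pi_i)+P^3\Gamma^2+32P^2\Gamma^2.$$
If $\pi_i\ge P^3\Gamma$, the first term on the right is at most $-2P^3\Gamma^2$. Otherwise the second term is. So $\Phi_i\le\Phi_{i-1}-P^3\Gamma^2/2$.

It follows that every $a_i$ is within $\sqrt2$ of $w^*$. Every iterate up to and including the first irregular one is then within $\sqrt2+7P\Gamma<3$ of $w^*$. It also follows that at most $1+4/(P^3\Gamma^2)$ rounds are completed. The first irregular iterate therefore appears within
$$(P+1)\big(2+4/(P^3\Gamma^2)\big)\le\Gamma^{-2}$$
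steps, and it satisfies $f(w_k)-f^*\le\Delta$. This proves Theorem 4.2. $\square$

### 7.3 Proof of Theorem 4.3

We add $n$ quadratic coordinates to the function $\phi$. A long step enlarges most of them, and it takes many further steps to shrink them again. The next lemma quantifies this.

**Lemma 7.6.** *For every $h\ge0$ there is $m\in\{1,\dots,n\}$ such that*
$$\sum_{i\le n,\ i\ne m}\ln\big|1-h/i^2\big|\ge\tfrac12\min\{h/n,\,n\}-2.$$

*Proof.* Let $h=s^2$, and suppose first that $0<s\le n$. Euler's product is $\prod_{i\ge1}(1-s^2/i^2)=\sin(\pi s)/(\pi s)$. Let $m$ be a positive integer nearest to $s$. If $s\ge1/2$, then
$$\prod_{i\ge1,\ i\ne m}|1-s^2/i^2|=\frac{|\sin\pi s|}{|m-s|}\cdot\frac{m^2}{\pi s(m+s)}\ge\frac{8}{15\pi}\ge e^{-2},$$
where the limit is taken if $s=m$. If $s<1/2$, the same product is at least $2/\pi$. The factors with $i>n$ have product at most $e^{-h/(n+1)}$, and removing them proves the claim.

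The case $h=0$ is trivial. For $h>n^2$ take $m=n$; every term is then larger than at $h=n^2$. $\square$

*Proof of Theorem 4.3.* Set
$$\lambda=2\ln(1/S),\qquad\omega=\frac{S}{8\lambda},\qquad\tau=\frac{\sqrt{\omega n}}{8},\qquad\mu=\frac{\tau S}2,\qquad\sigma=\frac{S}{2\sqrt n}.$$
The assumption on $n$ gives $\mu\le\omega/(2n)$. For small $S$, the numbers $\tau$, $\mu$ and $n\lambda\omega$ are as small as we wish, and $\ln(3/\sigma)\le\lambda$.

Let $K=\{(y,z)\in\mathbb R\times\mathbb R^n:y\ge(\|z\|-1)_+\}$, and define
$$F(x,y,z)=\phi(x,y)+\sum_{i=1}^n\frac{z_i^2}{2i^2}+\operatorname{dist}\big((y,z),K\big)^2.$$
Then $f=F/10$ lies in $\mathcal F_{n+2}(2,1)$ and has minimum $0$ at the origin.

The gradient of the last term is twice the difference between $(y,z)$ and its projection $(\bar y,\bar z)$ on $K$. It is normal to $K$, so it equals $\beta(-1,\xi)$, where $\beta\ge0$ and $\xi$ is a subgradient of $(\|\cdot\|-1)_+$ at $\bar z$. Here $\xi$ is a nonnegative multiple of $\bar z$ of norm at most $1$, and $\xi=0$ unless $\|\bar z\|\ge1$. Also $y=\bar y-\beta/2$ and $z=\bar z+\beta\xi/2$. Hence this gradient has the form $(-\beta,\gamma z)$, with
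$$0\le\gamma\le\beta,\qquad\beta\ge\|z\|-y-1.$$

Start from $x=S/2$, $y=3/4$ and $z_i=\sigma$. After each step, let the error move $x$ away from zero by $S/2$, add $S/2$ to $y$, and move each $z_i$ away from zero by $\sigma$. This error has norm below $S$, and it keeps $|x|\ge S/2$ and $|z_i|\ge\sigma$. Define
$$\Psi=\min\Big\{\sum_{i}\ln(|z_i|/\sigma),\ 2n\lambda\Big\}\ge0.$$
We prove by induction that $U+\omega\Psi\ge3/4$ at every iterate. This holds at the start, and it implies $U\ge1/2$.

Consider a step $-h\nabla F$ followed by the error, and mark the new values with a plus sign. By Lemma 7.1,
$$U^+\ge U-\min\{h\mu,32\tau^2U\}+\frac{h\beta}2+\frac S4,\qquad|z_i^+|\ge\big|1-h\gamma-h/i^2\big|\,|z_i|.$$
If $U\ge1$, then $U^+\ge3/4$ and the claim holds. So assume $U<1$, which implies $y<1$. We show in three cases that $U+\omega\Psi$ does not decrease.

*Case 1: $h\beta\ge1/4$.* Then $U$ gains at least $1/8-32\tau^2$, while $\omega\Psi$ loses at most $2n\lambda\omega$. The gain is larger.

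*Case 2: $h\beta<1/4$ and $\|z\|>3$.* Then $\beta\ge1$, so every factor $1-h\gamma-h/i^2$ is at least $1-2h\beta\ge1/2$. Thus $\omega\Psi$ loses at most $4n\omega h\beta$, while $U$ gains at least $(1/2-\mu)h\beta$. Again the gain is larger.

*Case 3: $h\beta<1/4$ and $\|z\|\le3$.* Each term of the sum in $\Psi$ is at most $\lambda$, so $\Psi$ equals that sum and $\Psi\le n\lambda$. Write
$$1-h\gamma-h/i^2=(1-h\gamma)(1-h'/i^2),\qquad h'=h/(1-h\gamma)\ge h.$$
Apply Lemma 7.6 to $h'$. The term with index $m$ loses at most $\lambda$, so
$$\Psi^+\ge\Psi+\tfrac12\min\{h/n,n\}-2-\lambda-2nh\beta.$$
The cap $2n\lambda$ does not affect this bound, because the right side is below it. Finally,
$$\tfrac\omega2\min\{h/n,n\}\ge\min\{h\mu,32\tau^2\},\qquad\omega(2+\lambda)\le S/4,\qquad2n\omega\le1/2.$$
So the gains cover the losses, and the induction is complete.

By Lemma 7.1, every iterate satisfies
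$$f(w_k)\ge\frac{\mu}{400}=\frac{S}{25600}\sqrt{\frac{nS}{\ln(1/S)}}.\qquad\square$$

### 7.4 Proof of Theorem 4.4

We use the algebraic identity that certifies the silver schedule.

**Lemma 7.7** (Altschuler and Parrilo, 2023). *Let $q\ge1$ be an integer. Put $n=2^q-1$, $H=(1+\sqrt2)^q$ and $\kappa=(1+\sqrt{4H^2-3})/2$. There are numbers $h_0,\dots,h_{n-1}\ge1$ with sum $H-1$, and multipliers $\nu_{ij}\ge0$ for distinct $i,j\in\{0,\dots,n,*\}$, with the following property. Take any numbers $f_i$ and any vectors $x_i,g_i$ with $g_*=0$ and $x_{i+1}=x_i-h_ig_i$ for $i<n$. Put*
$$I_{ij}=2(f_i-f_j)+2\langle g_j,x_j-x_i\rangle-\|g_i-g_j\|^2.$$
*Then*
$$\sum_{i\ne j}\nu_{ij}I_{ij}=\|x_0-x_*\|^2-\|x_n-\kappa g_n-x_*\|^2-2\kappa(f_n-f_*).$$

*Proof of Theorem 4.4.* We first bound the multipliers. Apply the identity to the function $\theta x^2/2$, with $\theta=1/(2H)$ and $x_0=1$. The points $x_0,\dots,x_n$ lie in $[1/2,1]$ and are at least $\theta/2$ apart. Hence
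$$I_{ij}=\theta(1-\theta)(x_i-x_j)^2\ge1/(64H^3)\qquad\text{for }i\ne j.$$
The right side of the identity is at most $1$, so $\sum\nu_{ij}\le64H^3$.

Now normalize $L=1/2$, and repeat the cycle $h_0,\dots,h_{n-1},h_n$, where $h_n=\kappa\in[H,2H]$. Consider one cycle $w_0,\dots,w_{n+1}$ with $\|w_0-w^*\|\le1$. Put
$$g_i=\nabla f(w_i),\qquad x_i=w_0-\sum_{j<i}h_jg_j,\qquad e_i=w_i-x_i,\qquad f_i=f(w_i)-\langle g_i,e_i\rangle.$$
For the index $*$, take $x_*=w_*=w^*$, $e_*=0$ and $f_*=f^*$. All the $e_i$ have norm at most $E=2^qS$.

The co-coercivity inequality for a convex function with a $\frac12$-Lipschitz gradient is
$$f(w_i)-f(w_j)+\langle g_j,w_j-w_i\rangle\ge\|g_i-g_j\|^2.$$
It gives
$$I_{ij}\ge\|g_i-g_j\|^2-2\langle g_i-g_j,e_i\rangle\ge-E^2.$$
With $\delta=f(w_n)-f^*$, it also gives $\|g_n\|^2\le\delta$, and hence $2(f_n-f_*)\ge\delta-E^2$. Lemma 7.7 now yields
$$\|x_{n+1}-w^*\|^2\le\|w_0-w^*\|^2-H\delta+66H^3E^2.$$

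Choose the largest $q$ for which $H^3E\le1$. If $\delta>70E/H$, the right side is at most $\|w_0-w^*\|^2-4E$. Adding $e_{n+1}$ increases the squared distance by at most $3E$, so
$$\|w_{n+1}-w^*\|^2\le\|w_0-w^*\|^2-E.$$
This cannot happen in every cycle. Some cycle therefore has $\delta\le70E/H\le70H^{-4}$.

By the maximality of $q$, we have $H^{3+1/\rho}S=H^3E\ge1/29$. Hence $\delta\le70\,(29S)^{4\rho/(3\rho+1)}$, and $4\rho/(3\rho+1)>1.056$. $\square$
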